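\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}

\title{Robust investment and consumption with constraints and a pathwise square-integrable market price of risk}
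\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study a power utility investor with homothetic, source-dependent ambiguity aversion, whose portfolio and consumption rate lie in closed convex sets. Garces and Shen (2024) treat this problem for bounded random coefficients. We work in a Brownian market whose price of risk is only pathwise square integrable. We assume that the ambiguity matrix is bounded, and that one feasible portfolio has bounded volatility and a discount-adjusted drift bounded below. The penalty is taken in recursive form, and the alternative models are those under which the investor's value is finite. We prove that the problem is well posed if and only if a quadratic backward stochastic differential equation has a solution bounded below. The smallest such solution then gives the value of the game and the unique optimal strategy. If risk aversion plus ambiguity aversion exceeds one uniformly in every direction, such a solution always exists and is unique. For risk aversion below one, every well-posed problem has a saddle point, which also solves the problem with the value-scaled penalty of Garces and Shen. For every risk aversion above one, we construct a market that has no worst-case measure.
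\end{abstract}

\section{Introduction}

The investment and consumption rules of \citet{Merton} presume that the law of asset returns is known. Robust control drops this presumption. In \citet{AHS}, the investor evaluates each plan under the least favourable alternative to a reference model, and alternatives are penalised by their relative entropy. \citet{Maenhout} scales the penalty by the value function, which keeps the problem homothetic. \citet{UW} let the degree of distrust differ across sources of risk.

\citet{GS} combine these features with random coefficients and convex constraints on both investment and consumption. Their main result, Theorem 3.1, expresses the optimal strategy, the worst-case distortion and the value function through a quadratic backward stochastic differential equation (BSDE). As in \citet{HIM}, the argument needs bounded coefficients, because it rests on martingales of bounded mean oscillation (BMO). This excludes the usual models of stochastic volatility and predictable returns.

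Unbounded coefficients have been treated in several neighbouring problems. Without ambiguity, \citet{Nutz} characterises the value as the minimal solution of the Bellman equation, given that the value is finite and an optimal strategy exists. If the ambiguity aversion is the same constant for all sources and consumption is unconstrained, the BSDE is that of an Epstein--Zin investor. For such investors, \citet{Xing} uses Lyapunov functions in Markovian models, while \citet{HLT} and \citet{FTZ} allow non-Markovian markets under exponential moment conditions. For instance, \citet{FTZ} require $\E\exp(q\int_0^T|\theta|^2dt)<\infty$ for some $q>1$, where $\theta$ is the market price of risk. \citet{PZ} and \citet{YZZ} study value-scaled penalties in Markovian models. For source-dependent preferences with convex constraints, \citet{SS} reduce optimality to the solution of a single BSDE.

This paper imposes no moment condition on $\theta$. We assume that $\int_0^T|\theta|^2dt<\infty$ almost surely, and that one feasible portfolio has bounded volatility and a discount-adjusted drift bounded below (Assumption \ref{ass}). Ambiguity aversion is a bounded predictable positive semidefinite matrix $H$, and the relative risk aversion $\gamma\ne1$ is arbitrary. We use the recursive form of the penalty, which is always defined. We admit the alternative models under which the investor's value is finite, which is no restriction when $\gamma>1$. Theorem \ref{thm:main} then establishes the following.
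\begin{enumerate}
\item The problem is well posed, meaning that the certainty equivalent of unit wealth is pathwise bounded, exactly when the BSDE has a solution bounded below. The game then has a value, and there is a unique optimal strategy among all strategies for which wealth is defined.
\item If $\gamma I+H\ge(1+\delta)I$ for some $\delta>0$, in particular if $\gamma>1$, there is exactly one solution bounded below, whatever $\theta$ and the horizon may be.
\item If $\gamma<1$, a well-posed problem has a worst-case measure with finite entropy. If $\gamma>1$, a worst-case measure exists exactly when the candidate density is a martingale.
\end{enumerate}
Proposition \ref{prop:add} transfers the saddle point to the criterion of \citet{GS}. The transfer is complete for $\gamma<1$. For $\gamma>1$ it holds when the worst-case measure exists and wherever their criterion is defined. We also correct their driver on the set where the consumption constraint binds.

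To our knowledge, these results are new for matrix-valued $H$. In that case no power transformation removes the ambiguity, and the driver may be neither convex nor concave in the martingale integrand. Several of our tools are borrowed. The localisation is that of \citet{BH}. Proving a martingale property through an entropy bound follows \citet{DHR} and \citet{HLT}. Verification by a deflator appears in \citet{SS} and \citet{Nutz}, and the averaging argument for uniform integrability is due to \citet{KS}. Our main observation is that the investor's first-order condition turns a \emph{lower} bound on the solution into the required entropy bounds, so that no moments of the solution are needed.

Section \ref{sec:problem} formulates the problem. Section \ref{sec:main} solves the BSDE and proves the verification theorem. Section \ref{sec:special} treats bounded coefficients and gives two counterexamples that delimit the theorem. Section \ref{sec:concl} concludes.

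\section{Statement of the Problem}\label{sec:problem}

This section describes the market, the controls and the criterion.

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented natural filtration $(\mathcal F_t)$, and write $\E_t=\E[\,\cdot\,|\mathcal F_t]$. We write $\cE(\psi)$ for the stochastic exponential of $\int\psi^\top dW$. We write $\psi\in\mathrm{BMO}$ if $\E_\tau\int_\tau^T|\psi|^2dt$ is bounded uniformly over stopping times $\tau$. In that case $\cE(\psi)$ is a martingale \citep[Theorem 2.3]{Kaz}.

There is a bank account with rate $r$, and there are $m\le d$ stocks with drift $\mu$ and volatility $\sigma$. These processes are predictable, $\sigma\sigma^\top$ is invertible, and $\theta=\sigma^\top(\sigma\sigma^\top)^{-1}(\mu-r\one)$. The portfolio weights $\pi$ lie in a nonempty closed convex set $\Pi\subset\R^m$, so the exposure $p=\sigma^\top\pi$ lies in the closed convex set $\Gamma_t=\sigma_t^\top\Pi$. The consumption rate lies in $\cC=[\underline c,\overline c]\cap\R$, where $0\le\underline c\le\overline c\le\infty$ and $\underline c<\infty$. Wealth follows
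\[
dX_t=X_t\big[(r_t+p_t^\top\theta_t-c_t)\,dt+p_t^\top dW_t\big].
\]

Fix $\gamma\in(0,1)\cup(1,\infty)$, and put $a=1-\gamma$ and $U(x)=x^a/a$. If $\gamma>1$, we require $\overline c>0$. The discount rate $\rho$ is predictable, and terminal wealth has weight $\beta>0$. To treat consumption and bequest together, we set
\[
\nu(dt)=dt+\beta\delta_T(dt),\qquad C_t=c_tX_t\ \ (t<T),\qquad C_T=X_T .
\]
Ambiguity aversion is a predictable process $H$ of symmetric positive semidefinite $d\times d$ matrices, and $H^{-1}$ denotes its pseudo-inverse. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The process $H$ is bounded, and $\int_0^T(|r|+|\rho|+|\theta|^2)\,dt<\infty$ a.s. There is a bounded predictable $p^0$ with $p^0_t\in\Gamma_t$ such that $r-\rho/a+(p^0)^\top\theta$ is bounded below by a constant.
\end{assumption}

If $0\in\Pi$, $\rho$ is bounded and $r$ is bounded below, we may take $p^0=0$. In \citet{GS}, $H$ is constant and diagonal and $r,\rho,\mu,\sigma$ are bounded. There we may take $p^0=\sigma^\top\pi^0$ for any $\pi^0\in\Pi$.

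\begin{definition}
Fix an initial time $t$. Controls are predictable processes on $[t,T]$, identified when they agree a.e., and stochastic exponentials start at $t$.
\begin{enumerate}
\item $\cA$ is the set of $u=(p,c)$ with values in $\Gamma\times\cC$ and $\int_t^T(|p|^2+c)\,ds<\infty$ a.s.
\item $\cB^0$ is the set of $\phi$ with values in the range of $H$ such that $\int_t^T\phi^\top H^{-1}\phi\,ds<\infty$ a.s.\ and $\cE(\phi)$ is a martingale. We put $d\Q^\phi=\cE(\phi)_T\,d\PP$, with expectation $\E^\phi$.
\end{enumerate}
\end{definition}

Let $\kappa=\frac a2\phi^\top H^{-1}\phi$. \citet{GS} seek a function $V$ that equals the lower value of the game with payoff
\begin{equation}\label{eq:add}
\widehat J(t,x;u,\phi)=\E^\phi_t\int_t^Te^{-\int_t^s\rho}\,U(C_s)\,\nu(ds)+\E^\phi_t\int_t^Te^{-\int_t^s\rho}\,\kappa_sV(s,X_s)\,ds ,
\end{equation}
where $X_t=x$. This definition is implicit. Moreover, for $\gamma>1$ the two terms have opposite signs and may both be infinite. In the spirit of \citet{Skiadas}, we therefore scale the penalty by the continuation payoff of the pair $(u,\phi)$ itself. The resulting recursion is linear, and variation of constants leads to
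\begin{equation}\label{eq:J}
J(t,x;u,\phi)=\E^\phi_t\int_t^Te^{\int_t^s(\kappa-\rho)}\,U(C_s)\,\nu(ds).
\end{equation}
The integrand has one sign, so $J$ is always defined. We return to \eqref{eq:add} in Section \ref{sec:add}.

\begin{definition}
Let $\cB$ be the set of $\phi\in\cB^0$ with $\esssup_{u\in\cA}J(t,1;u,\phi)<\infty$ a.s., and let
\[
V(t,x)=\esssup_{u\in\cA}\ \essinf_{\phi\in\cB}J(t,x;u,\phi),\qquad \essinf\emptyset=\infty .
\]
The problem is \emph{well posed} if there is a random variable $\xi$ with values in $(0,\infty)$ such that $V(t,1)\le U(\xi)$ a.s.\ for every $t$. A strategy is \emph{optimal} if it attains the supremum. A distortion in $\cB$ is \emph{optimal} if it attains the infimum for an optimal strategy.
\end{definition}

If $\gamma>1$, then $J\le0$ and $\cB=\cB^0$. If $\gamma<1$, the choice between $\cB$ and $\cB^0$ does not affect the value of a well-posed problem, but it can affect attainment (Proposition \ref{prop:ex2}).

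Since $e^{-\int\rho}X^a=(Xe^{-\int\rho/a})^a$, we may replace $r$ by $r-\rho/a$. \emph{From now on we do so and take $\rho=0$.} We fix $K_0\ge0$ with $r+(p^0)^\top\theta\ge-K_0$, and $K$ denotes constants that may change from line to line. For initial time $0$ we abbreviate
\[
\Lambda=\cE(\phi)\,e^{\int_0^\cdot\kappa\,dt},\qquad \mathcal I(u,\phi)=aJ(0,x;u,\phi)=\E\int_0^T\Lambda C^a\,d\nu .
\]

\section{Main Results}\label{sec:main}

We first derive the candidate controls from a BSDE. We then solve the BSDE, verify the candidates, and transfer the result to the criterion \eqref{eq:add}.

\subsection{Candidate Robust Strategies}

Put $A=H-aI$ and $R=I+A=\gamma I+H$, and define
\[
F_t(y,z;p,c)=r+\Big[\frac{c^ae^{-ay}}a-c\Big]+\Big[p^\top\theta-\frac12|p|^2-\frac12(p+z)^\top A(p+z)\Big].
\]
Let $f(y)$ and $h_t(z)$ be the maxima of the two brackets over $c\in\cC$ and $p\in\Gamma_t$. With $g_t(y,z)=r_t+f(y)+h_t(z)$, consider the BSDE
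\begin{equation}\label{eq:bsde}
dY_t=-g_t(Y_t,Z_t)\,dt+Z_t^\top dW_t,\qquad Y_T=a^{-1}\log\beta .
\end{equation}
A solution consists of a continuous adapted $Y$ and a predictable $Z$ with $\int_0^T|Z|^2dt<\infty$ a.s. It is \emph{bounded below} if $Y$ is bounded below by a constant.

Both brackets are strictly concave, and their maximisers are
\[
\hat c(y)=\big(e^{-ay/\gamma}\vee\underline c\big)\wedge\overline c,\qquad
\hat p_t(z)=R^{-1/2}\,\mathrm{Proj}_{R^{1/2}\Gamma_t}\big\{R^{-1/2}(\theta-Az)\big\}.
\]
The function $f$ is finite, continuous and nonincreasing. Projections are nonexpansive, $\gamma I\le R\le KI$, and $p^0\in\Gamma$. Hence $\hat p$ is uniformly Lipschitz in $z$, and
\begin{equation}\label{eq:growth}
\begin{gathered}
|\hat p(z)|\le K(1+|\theta|+|z|),\qquad |h(z)|\le K(1+|\theta|^2+|z|^2),\\
|h(z)-h(z')|\le K(1+|\theta|+|z|+|z'|)\,|z-z'| .
\end{gathered}
\end{equation}
To a solution $(Y,Z)$ we attach the candidates
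\begin{equation}\label{eq:cand}
p^*=\hat p(Z),\qquad c^*=\hat c(Y),\qquad \phi^*=-Hq^*,\qquad\text{where } q^*=p^*+Z .
\end{equation}
Then $u^*=(p^*,c^*)\in\cA$. Objects built from $(u^*,\phi^*)$ carry a star, and $\ell=(c^*)^ae^{-aY}$. The first-order conditions are
\begin{equation}\label{eq:foc}
(p-p^*)^\top(\theta-p^*-Aq^*)\le0\quad(p\in\Gamma),\qquad (\ell/c^*-1)(c-c^*)\le0\quad(c\in\cC),
\end{equation}
the second when $\overline c>0$. Taking $c=\underline c$ shows that $c^*\le\ell+\underline c$, which also holds when $\overline c=0$.

The next proposition is the local form of the game. It does not require $\cE(\phi)$ to be a martingale.

\begin{proposition}\label{prop:local}
Let $dY=-b\,dt+Z^\top dW$ be an It\^o process. Let $u\in\cA$ satisfy $\int_0^TC^adt<\infty$, and let $\phi$ be predictable, in the range of $H$, with $\int_0^T|\kappa|\,dt<\infty$. Put
\[
q=p+Z,\qquad w=X^ae^{aY},\qquad N=\Lambda w+\int_0^\cdot\Lambda C^a\,dt .
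\]
Then $dN=a\Lambda w\,\Theta(u,\phi)\,dt+\Lambda w\,(\phi+aq)^\top dW$, where
\[
\Theta(u,\phi)=F(Y,Z;p,c)-b+\tfrac12(\phi+Hq)^\top H^{-1}(\phi+Hq).
\]
If $(Y,Z)$ solves \eqref{eq:bsde}, then $N_T=\int_0^T\Lambda C^ad\nu$ and
\begin{equation}\label{eq:saddle}
\Theta(u,\phi^*)\le0\le\Theta(u^*,\phi),
\end{equation}
with equality exactly where $u=u^*$ and $\phi=\phi^*$, respectively.
\end{proposition}

\begin{proof}
By It\^o's formula, $d(\Lambda w)/(\Lambda w)$ has volatility $\phi+aq$ and drift
\[
a\Big[\phi^\top q+\tfrac12\phi^\top H^{-1}\phi+\tfrac a2|q|^2+r+p^\top\theta-c-\tfrac12|p|^2-b\Big].
\]
Completing the square in $\phi$ and adding $C^a/w=c^ae^{-aY}$ gives $a\Theta$. Now let $b=g(Y,Z)$. Then $\Theta(u^*,\phi)=\frac12(\phi-\phi^*)^\top H^{-1}(\phi-\phi^*)$. Since $\phi^*+Hq=H(p-p^*)$ and $R-H=\gamma I$, we also have
\[
\Theta(u,\phi^*)=\Big[\frac{c^ae^{-aY}}a-c-f(Y)\Big]+(p-p^*)^\top(\theta-p^*-Aq^*)-\frac\gamma2|p-p^*|^2 .
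\]
All three terms are nonpositive, and they vanish together only at $u=u^*$.
\end{proof}

\begin{remark}\label{rem:GS}
The unknown in \citet{GS} is $\bar Y=e^{aY/\gamma}$, and in this variable \eqref{eq:cand} agrees with their formulas. The consumption term in the driver of $\bar Y$ is
\[
\frac a\gamma\bar Yf(Y)=\frac1\gamma(c^*\bar Y)^{1-\gamma}-\frac{1-\gamma}\gamma\,c^*\bar Y .
\]
Their Proposition 3.1 has $c^*\bar Y$ instead. For $c^*>0$ the two expressions agree only when $c^*\bar Y=1$. Their driver must therefore be amended where the consumption constraint binds.
\end{remark}

\subsection{Solvability of the BSDE}

We use the following special case of \citet[Lemma 2]{BH}, which extends results of \citet{Kob}.

\medskip
\noindent\textbf{(BH)} \emph{Let $G$ be a driver that is continuous in $(y,z)$, nonincreasing in $y$, and satisfies $|G_t(y,z)|\le\alpha_t+K|z|^2$ with $\int_0^T\alpha\,dt$ bounded. For every bounded terminal value, the BSDE with driver $G$ has a solution with $Y$ bounded. If $(Y^n,Z^n)$ are solutions with driver $G$, with $Z^n\in L^2(\PP\otimes dt)$ and $(Y^n)$ nondecreasing and uniformly bounded, then they converge to a solution with driver $G$. The convergence is uniform in probability for $Y^n$, and in $L^2(\PP\otimes dt)$ for $Z^n$.}
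\medskip

We approximate the market by one in which the investor must hold $p^0$ after the time
\[
\tau_n=\inf\Big\{t:\int_0^t(|r|+|\theta|^2)\,ds\ge n\Big\}\wedge T .
\]
Put $g^n=g$ on $[0,\tau_n]$, and on $(\tau_n,T]$ put
\[
g^n(y,z)=-K_0+f(y)-\tfrac12|p^0|^2-\tfrac12(p^0+z)^\top A(p^0+z).
\]
Then $g^n\le g^{n+1}\le g$, and almost surely $\tau_n=T$ for large $n$.

\begin{lemma}\label{lem:exist}
The BSDE with driver $g^n$ and terminal value $a^{-1}\log\beta$ has a unique solution $(Y^n,Z^n)$ with $Y^n$ bounded. It satisfies $Z^n\in\mathrm{BMO}$ and $\underline y\le Y^n\le Y^{n+1}$, for a constant $\underline y\le0$ independent of $n$. Moreover, \eqref{eq:bsde} has a solution bounded below if and only if
\begin{equation}\label{eq:fin}
\sup_n\sup_{t\le T}Y^n_t<\infty\quad\text{a.s.}
\end{equation}
In that case $Y=\lim_nY^n$ gives the smallest such solution $(Y,Z)$, and $\sup_t|Y^n_t-Y_t|+\int_0^T|Z^n-Z|^2dt\to0$ in probability.
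\end{lemma}

\begin{proof}
\emph{Step 1: comparison.} Let $G$ be $g^n$, or $g^n$ with $y$ projected onto a compact interval. Suppose that $dy=-b\,dt+z^\top dW$ with $b\le G(y,z)$, $y$ bounded and $z\in\mathrm{BMO}$. Suppose that $dy'=-b'dt+z'^\top dW$ with $b'\ge G(y',z')$, $y'$ bounded below and $y_T\le y'_T$. We claim that $y\le y'$.

On $\{y>y'\}$, monotonicity and \eqref{eq:growth} give
\[
b-b'\le\psi^\top(z-z')+K|z-z'|^2
\]
for a predictable $\psi$ with $|\psi|\le K(1+|\theta|\one_{[0,\tau_n]}+|z|)$. Thus $\psi\in\mathrm{BMO}$. The function $\Phi(x)=e^{2Kx^+}-1-2Kx^+$ has an absolutely continuous derivative, and $\Phi''\ge2K\Phi'$. Hence $\Phi(y-y')$ is a local submartingale under the measure with density $\cE(\psi)_T$. It is bounded, nonnegative and zero at $T$, so it vanishes.

\emph{Step 2: the truncated equations.} Choose $K_1\ge0$ such that $g^n(y,0)\ge-K_1$ for all $n$ and all $y\le0$. Put $l_t=-|a^{-1}\log\beta|-K_1(T-t)$ and $\underline y=l_0$. Project $y$ onto $[\underline y,L]$ in $g^n$, where $L\ge0$. By (BH), the resulting equation has a bounded solution $(Y^n,Z^n)$. It\^o's formula for $e^{\lambda Y^n}$ with $\lambda$ large shows that $Z^n\in\mathrm{BMO}$, as for any bounded solution. Step 1 gives $Y^n\ge l\ge\underline y$.

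The projected driver is at most $\alpha+K|z|^2$, where $\alpha=K(1+(|r|+|\theta|^2)\one_{[0,\tau_n]})$ and $K$ does not depend on $L$. Hence $\exp(2K(Y^n+\int_0^\cdot\alpha\,dt))$ is a bounded submartingale, and $Y^n\le Y^n_T+\|\int_0^T\alpha\,dt\|_\infty$. For large $L$ the projection is therefore inactive. Step 1 now gives uniqueness and $Y^n\le Y^{n+1}$. It also gives $Y^n\le Y'$ for every solution $(Y',Z')$ of \eqref{eq:bsde} bounded below, so \eqref{eq:fin} is necessary.

\emph{Step 3: the limit.} Assume \eqref{eq:fin}, and let $Y=\sup_nY^n$. For integers $k\ge Y_0$, put $\varsigma_k=\tau_k\wedge\inf\{t:Y_t>k\}$. Almost surely $\varsigma_k=T$ for large $k$. By continuity, $\underline y\le Y^n\le k$ on $[0,\varsigma_k]$. For $n\ge k$, the stopped processes $Y^n_{\cdot\wedge\varsigma_k}$ solve BSDEs with the common driver $\one_{[0,\varsigma_k]}g$, in which $y$ may be projected onto $[\underline y,k]$. By (BH), $(Y^n,Z^n)$ converges on $[0,\varsigma_k]$ to a pair that satisfies the dynamics in \eqref{eq:bsde}. These limits are consistent in $k$, which yields a solution on $[0,T]$ and the stated convergence. The solution is the smallest one by Step 2.
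\end{proof}

The next lemma gives an explicit condition for \eqref{eq:fin}. Put $D=\cE(-\theta)\exp(-\int_0^\cdot r^+dt)$.

\begin{lemma}\label{lem:bound}
Let $\gamma I+H\ge\varrho I$ for a constant $\varrho\in(0,1)\cup(1,\infty)$, and put $s=1-1/\varrho$. If $\E D_T^s<\infty$, which is automatic for $\varrho>1$, then \eqref{eq:fin} holds and
\begin{equation}\label{eq:upper}
\sup_nY^n_t\le K-\frac1s\log\E_t\big[(D_T/D_t)^s\big].
\end{equation}
\end{lemma}

\begin{proof}
Using $A\ge(\varrho-1)I$ and maximising over all $p\in\R^d$, we obtain
\begin{equation}\label{eq:hupper}
h(z)\le\tfrac12|\theta|^2-\tfrac s2|\theta+z|^2 .
\end{equation}
Hence $\Psi_t=Y^n_t-\log D_t+f(\underline y)t$ has volatility $\theta+Z^n$ and drift at least $\frac s2|\theta+Z^n|^2$.

If $\varrho>1$, then $0<s<1$, so $\E D_T^s\le1$ and $e^{-s\Psi}$ is a positive local supermartingale. If $\varrho<1$, then $s<0$ and $e^{-s\Psi}$ is a local submartingale. It is of class (D), because $Y^n$ is bounded and Jensen's inequality for the supermartingale $D$ gives $D_\tau^s\le\E_\tau D_T^s$. In both cases $\Psi_t\le-s^{-1}\log\E_te^{-s\Psi_T}$, which is \eqref{eq:upper}. The right side of \eqref{eq:upper} has finite continuous paths, so \eqref{eq:fin} follows.
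\end{proof}

\begin{remark}
For $\varrho<1$ the moment condition cannot be weakened in general. Let $\Gamma=\R^d$, $r=0$ and $\gamma I+H=\varrho I$. Then \eqref{eq:hupper} is an equality and $f\ge-\underline c$. Hence $\exp(-s(Y^n_t-\log D_t-\underline ct))$ is a supermartingale on $[0,\tau_n]$, and $\E D^s_{\tau_n}\le Ke^{-sY_0^n}$. By Fatou's lemma, \eqref{eq:fin} forces $\E D_T^s<\infty$.
\end{remark}

\subsection{Verification Theorem}

Three lemmas precede the theorem. The first takes the place of the BMO estimates available for bounded coefficients.

\begin{lemma}\label{lem:entropy}
Let $(Y,Z)$ be any solution of \eqref{eq:bsde} that is bounded below.
\begin{enumerate}
\item[(i)] If $\gamma<1$, then $\cE(\phi^*)$ is a martingale and $\Q^{\phi^*}$ has finite entropy relative to $\PP$.
\item[(ii)] If $A\ge\delta I$ for some $\delta>0$, then $N^*$ is a martingale. If also $\gamma<1$, then $\cE(-Aq^*)$ is a martingale.
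\end{enumerate}
\end{lemma}

\begin{proof}
Taking $p=p^0$ in \eqref{eq:foc} gives $(p^*)^\top\theta\ge(p^0)^\top\theta+(p^*-p^0)^\top(p^*+Aq^*)$. Substituting this into $h$ eliminates $\theta$:
\begin{equation}\label{eq:key}
r+h(Z)+Z^\top Aq^*\ge\tfrac12|p^*|^2+\tfrac12(q^*)^\top Aq^*-K(1+|p^*|+|q^*|).
\end{equation}
Define $\Xi$ by $\Xi_0=1$ and $d\Xi=\Xi(-\lambda\,dt+\psi^\top dW)$, where $(\lambda,\psi)=(0,-Hq^*)$ in case (i) and $(\lambda,\psi)=(\ell,-Aq^*)$ in case (ii). Thus $\Xi=\cE(\phi^*)$ in case (i). By Proposition \ref{prop:local}, $\Xi=\Lambda^*w^*/w^*_0$ in case (ii).

Choose $K_2$ with $Y+K_2\ge1+1/|a|$. The positive process $\Xi(Y+K_2)$ has drift $-\Xi\Upsilon$, where
\[
\Upsilon=g(Y,Z)-Z^\top\psi+\lambda(Y+K_2).
\]
We claim that $\Upsilon\ge\varepsilon|q^*|^2-K$ for some $\varepsilon>0$. In case (i) we have $0<a<1$ and $f\ge-\underline c$. The claim follows from \eqref{eq:key} and the identity
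\[
\tfrac12|p^*|^2+\tfrac12(q^*)^\top Aq^*+aZ^\top q^*=\tfrac12\big(\gamma|p^*|^2+a|Z|^2+(q^*)^\top Hq^*\big).
\]
In case (ii) it follows from \eqref{eq:key}, from $A\ge\delta I$, and from
\[
f(Y)+\ell(Y+K_2)=\ell\,(1/a+Y+K_2)-c^*\ge\ell-c^*\ge-\underline c .
\]
Since $\E\Xi_t\le1$, localisation now gives $\varepsilon\,\E\int_0^T\Xi|q^*|^2dt\le Y_0+K_2+KT$.

Let $\Phi(x)=(1+x)\log(1+x)$. As $\lambda\ge0$, the drift of $\Phi(\Xi)$ is at most $\frac12\Xi|\psi|^2\le K\Xi|q^*|^2$. By localisation and Fatou's lemma, $\E\Phi(\Xi_\tau)$ is bounded over all stopping times $\tau$. So $\Xi$ is of class (D), and (i) follows.

In case (ii), $N^*=w_0^*\Xi+\int_0^\cdot\Lambda^*(C^*)^adt$ is a nonnegative local martingale. Its increasing part is therefore integrable, so $N^*$ is of class (D) and is a martingale. If $\gamma<1$, then $\ell$ is bounded because $Y$ is bounded below. Hence $\cE(-Aq^*)=\Xi e^{\int\ell\,dt}$ is also of class (D).
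\end{proof}

\begin{lemma}\label{lem:unique}
If $\gamma<1$ and $A\ge\delta I$ for some $\delta>0$, then \eqref{eq:bsde} has at most one solution bounded below.
\end{lemma}

\begin{proof}
Let $(Y,Z)$ and $(Y',Z')$ be two such solutions, with associated processes $(p^*,q^*)$ and $(p',q')$. By Lemma \ref{lem:entropy}, $\cE(-Aq^*)_T$ is the density of a probability measure $\mathbb M$, with Brownian motion $W^{\mathbb M}=W+\int Aq^*dt$.

Fix $t$, work on $\{Y'_t>Y_t\}$, and let $\tau\le T$ be the first time after $t$ at which $Y'=Y$. Define $Q$ by $Q_t=1$ and $dQ=Q\,(p'-p^*)^\top[(\theta-p^*)\,ds+dW]$. By \eqref{eq:foc}, $Q$ is an $\mathbb M$-supermartingale. The process $\Delta=\log Q+Y'-Y$ satisfies
\[
d\Delta=\Big[f(Y)-f(Y')+\tfrac12(q'-q^*)^\top A(q'-q^*)\Big]ds+(q'-q^*)^\top dW^{\mathbb M}.
\]
On $[t,\tau]$ we have $f(Y)\ge f(Y')$, so $e^{-\delta\Delta}$ is a positive local $\mathbb M$-supermartingale there. By Jensen's inequality,
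\[
e^{-\delta(Y'_t-Y_t)}\ge\E^{\mathbb M}_t\big[Q_\tau^{-\delta}\big]\ge1 .
\]
Thus $\{Y'_t>Y_t\}$ is null. By symmetry $Y'=Y$, and then $Z'=Z$.
\end{proof}

For $\gamma<1$ we also need strategies whose performance is guaranteed against every distortion. Let $u^n=(p^n,\hat c(Y^n))$, where $p^n=\hat p(Z^n)$ on $[0,\tau_n]$ and $p^n=p^0$ afterwards. Let $X^n$ be its wealth, and for $j\ge1$ put
\[
\tau_{n,j}=\inf\{t:|\log(X^n_t/x)|\ge j\}\wedge T .
\]
Let $u^{n,j}\in\cA$ equal $u^n$ up to $\tau_{n,j}$ and $(p^0,\underline c)$ afterwards.

\begin{lemma}\label{lem:guar}
Let $\gamma<1$. There are bounded processes $\Delta^{n,j}\ge0$, with $\sup_t\Delta^{n,j}_t\to0$ in probability as $j\to\infty$, that have the following property. If $\phi\in\cB^0$ and $\mathcal I(u^{n,j},\phi)<\infty$, then for each $t$ the wealth and consumption of $u^{n,j}$ satisfy
\begin{equation}\label{eq:guar}
\Lambda_tX_t^a\,e^{a(Y^n_t-\Delta^{n,j}_t)}\le\E_t\int_t^T\Lambda C^a\,d\nu\qquad\text{on }\{t<\tau_{n,j}\}.
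\end{equation}
In particular, $\sup_{u\in\cA}\inf_{\phi\in\cB^0}J(0,x;u,\phi)\ge U(xe^{Y^n_0})$ for every $n$.
\end{lemma}

\begin{proof}
Write $\tau=\tau_{n,j}$, and let $W^\phi=W-\int\phi\,dt$. Since $\kappa+a(p^0)^\top\phi\ge-\frac a2(p^0)^\top Hp^0$, we have
\[
\int_\tau^T\kappa\,dt+a\log\frac{X_T}{X_\tau}\ge-K+a\int_\tau^T(p^0)^\top dW^\phi .
\]
Jensen's inequality under $\Q^\phi$ gives a constant $y_*\le0$, independent of $\phi$ and $j$, with
\begin{equation}\label{eq:fallback}
\E_\tau[\beta\Lambda_TX_T^a]\ge\Lambda_\tau X_\tau^ae^{ay_*}.
\end{equation}

By \eqref{eq:growth}, $q^n=p^n+Z^n\in\mathrm{BMO}$. Let $\mathbb M$ have density $\cE(-Aq^n)_T$, fix $\lambda>0$ with $A\le\lambda I$, and put
\[
\Delta_t=\Delta^{n,j}_t=\frac1\lambda\log\E^{\mathbb M}_t\exp\Big(\lambda\big(\|Y^n\|_\infty-y_*\big)\one_{\{\tau<T\}}\Big).
\]
As $j\to\infty$ we have $\mathbb M(\tau<T)\to0$, so $\sup_t\Delta_t\to0$ in probability by Doob's inequality. By martingale representation,
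\[
d\Delta=-\tfrac\lambda2|\zeta|^2dt+\zeta^\top(dW+Aq^ndt)
\]
for some $\zeta$. The process $Y'=Y^n-\Delta$ thus has volatility $Z'=Z^n-\zeta$ and drift $-b$, where $b=g^n(Y^n,Z^n)+\zeta^\top Aq^n-\frac\lambda2|\zeta|^2$. Since $F$ is nonincreasing in $y$ and $F(Y^n,Z^n;u^n)\ge g^n(Y^n,Z^n)$,
\[
F(Y',Z';u^n)\ge g^n(Y^n,Z^n)+\zeta^\top Aq^n-\tfrac12\zeta^\top A\zeta\ge b .
\]
By Proposition \ref{prop:local} with $w=X^ae^{aY'}$, the process $N$ is a local submartingale on $[0,\tau]$.

On $\{\tau<T\}$ we have $Y'_\tau\le y_*$, and on $\{\tau=T\}$ we have $e^{aY'_\tau}=\beta$. So \eqref{eq:fallback} gives $\Lambda_\tau w_\tau\le\E_\tau[\beta\Lambda_TX_T^a]$, which is integrable. On $[0,\tau]$ the process $w$ lies between two positive constants, so $\Lambda_\tau$ is integrable. Since $\kappa\ge0$ and $\cE(\phi)$ is a martingale, $\Lambda_{\tau'}\le\E_{\tau'}\Lambda_\tau$ for stopping times $\tau'\le\tau$. Thus $N$ is of class (D) on $[0,\tau]$, and \eqref{eq:guar} follows. For the last assertion, take $t=0$ and let $j\to\infty$.
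\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] The problem is well posed if and only if \eqref{eq:bsde} has a solution bounded below. If $\gamma I+H\ge(1+\delta)I$ for some $\delta>0$, in particular if $\gamma>1$, there is exactly one such solution.
\end{enumerate}
Suppose that the problem is well posed. Let $(Y,Z)$ be the smallest solution bounded below, and let $(u^*,\phi^*)$ be given by \eqref{eq:cand}. Then the following hold for every initial time $t$ and wealth $x>0$.
\begin{enumerate}
\item[(ii)] The game has a value, which is unchanged if $\cB$ is replaced by $\cB^0$:
\[
V(t,x)=\essinf_{\phi\in\cB}\ \esssup_{u\in\cA}J(t,x;u,\phi)=\frac{(xe^{Y_t})^{1-\gamma}}{1-\gamma}.
\]
\item[(iii)] The strategy $u^*$ is the unique optimal strategy.
\item[(iv)] If $\gamma<1$, then $\phi^*\in\cB$, the measure $\Q^{\phi^*}$ has finite relative entropy, and
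\begin{equation}\label{eq:SP}
J(t,x;u,\phi^*)\le V(t,x)\le J(t,x;u^*,\phi)\qquad(u\in\cA,\ \phi\in\cB).
\end{equation}
\item[(v)] If $\gamma>1$, an optimal distortion exists if and only if $\cE(\phi^*)$ is a martingale. In that case it equals $\phi^*$, and \eqref{eq:SP} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
We write the verification for $t=0$. For general $t$, this proof and that of Lemma \ref{lem:guar} apply with $\E_t$ in place of $\E$, and with $X$ and $\Lambda$ started at $t$. Where finiteness of a payoff or of its supremum is used, one first restricts to sets in $\mathcal F_t$ on which that quantity is bounded.

\medskip
\emph{Case 1: $\gamma>1$.} Here $A\ge(\gamma-1)I$. By Lemmas \ref{lem:exist} and \ref{lem:bound}, a solution bounded below exists. Let $(Y,Z)$ be \emph{any} such solution, and put $w_0=x^ae^{aY_0}$.

Let $\phi\in\cB$. Since $a<0$, \eqref{eq:saddle} shows that the process $N$ of the pair $(u^*,\phi)$ is a nonnegative local supermartingale. Therefore
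\begin{equation}\label{eq:low1}
\mathcal I(u^*,\phi)\le w_0,\quad\text{with equality only if }\phi=\phi^* .
\end{equation}

By Lemma \ref{lem:entropy}(ii), $d\mathfrak m=w_0^{-1}\Lambda^*(C^*)^a\,d\nu\,d\PP$ is a probability measure on $\Omega\times[0,T]$. It is equivalent to $\PP\otimes\nu$. For $u\in\cA$ put
\[
N^u=\Lambda^*w^*\frac X{X^*}+\int_0^\cdot\Lambda^*(C^*)^a\frac C{C^*}\,dt .
\]
Since $d(\Lambda^*w^*)=\Lambda^*w^*(-\ell\,dt-(Aq^*)^\top dW)$, the drift of $N^u$ is
\[
\Lambda^*w^*\frac X{X^*}\Big[(\ell/c^*-1)(c-c^*)+(p-p^*)^\top(\theta-p^*-Aq^*)\Big].
\]
By \eqref{eq:foc}, $N^u$ is a nonnegative supermartingale, so $\int(C/C^*)\,d\mathfrak m\le1$.

Let $\varsigma_j=\inf\{t:\int_0^t|q^*|^2ds\ge j\}\wedge T$ and $O_j=\{(\omega,t):t\le\varsigma_j(\omega)\}$. Then $\phi^j=\phi^*\one_{O_j}\in\cB$, and the weight $\Lambda$ of $\phi^j$ equals $\Lambda^*$ on $O_j$. Also $\mathfrak m(O_j)\uparrow1$, because almost surely $\varsigma_j=T$ for large $j$. Jensen's inequality for the convex decreasing function $x^a$ gives, for all $u\in\cA$,
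\begin{equation}\label{eq:up1}
\mathcal I(u,\phi^j)\ge w_0\int_{O_j}(C/C^*)^a\,d\mathfrak m\ge w_0\,\mathfrak m(O_j)^{\gamma}.
\end{equation}
Dividing \eqref{eq:low1} and \eqref{eq:up1} by $a<0$, we obtain
\[
\inf_\phi\sup_uJ\le w_0/a\le\inf_\phi J(0,x;u^*,\phi).
\]
This proves (ii) and the optimality of $u^*$. As (ii) holds at every $t$ and for every solution bounded below, that solution is unique and the problem is well posed.

Let $u$ be optimal. Then $\mathcal I(u,\phi^j)\le w_0$ for all $j$, so $\int(C/C^*)^ad\mathfrak m\le1$ by \eqref{eq:up1}. Together with $\int(C/C^*)\,d\mathfrak m\le1$ and strict convexity, this forces $C=C^*$ a.e. Hence $N^u_T=N^*_T$, so $N^u$ has constant expectation and equals $N^*$. It follows that $X=X^*$ and $u=u^*$, which proves (iii).

By \eqref{eq:low1}, only $\phi^*$ can be an optimal distortion. If $\phi^*\in\cB$, then \eqref{eq:up1} holds with $\phi^*$ in place of $\phi^j$ and $\Omega\times[0,T]$ in place of $O_j$. This gives \eqref{eq:SP} and proves (v).

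\medskip
\emph{Case 2: $\gamma<1$.} Let $(Y,Z)$ be any solution bounded below, and put $w_0=x^ae^{aY_0}$. By Lemma \ref{lem:entropy}(i), $\phi^*\in\cB^0$ and the entropy is finite. By \eqref{eq:saddle}, the process $N$ of the pair $(u,\phi^*)$ is a nonnegative local supermartingale. Therefore
\begin{equation}\label{eq:up2}
\mathcal I(u,\phi^*)\le w_0,\quad\text{with equality only if }u=u^* .
\end{equation}
So $\phi^*\in\cB$ and $V(t,1)\le U(e^{Y_t})$, and the problem is well posed.

Conversely, Lemma \ref{lem:guar} gives $V(t,1)\ge U(e^{Y^n_t})$. If the problem is well posed, then a.s.\ $Y^n_t\le\log\xi$ for all $n$ and all rational $t$, and hence for all $t$. So \eqref{eq:fin} holds. With Lemmas \ref{lem:exist}, \ref{lem:bound} and \ref{lem:unique}, this proves (i).

Now let $Y=\lim_nY^n$ be the smallest solution. Then (ii) follows from \eqref{eq:up2} and Lemma \ref{lem:guar}. It remains to show that $u^*$ attains the value.

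By Lemma \ref{lem:exist} and the Lipschitz property of $\hat p$, we have $\int_0^T|p^n-p^*|^2dt\to0$ and $\sup_t|\hat c(Y^n_t)-c^*_t|\to0$ in probability. Hence $X^n\to X^*$ uniformly in probability. Choose $j=j(n)$ so that
\[
\PP(\tau_{n,j}<T)+\PP\Big(\sup_t\Delta^{n,j}_t>1/n\Big)\le1/n .
\]
Let $\tilde u^n=u^{n,j(n)}$, with wealth $\tilde X^n$ and consumption $\tilde C^n$. Then $\tilde C^n\to C^*$ in $\PP\otimes\nu$-measure.

Fix $\phi\in\cB$. The functions $\Lambda(\tilde C^n)^a$ are bounded in $L^1(\PP\otimes\nu)$, and we claim that they are uniformly integrable. Otherwise there are $\varepsilon>0$, indices $n_i$ and disjoint sets $O_i$ with $\int_{O_i}\Lambda(\tilde C^{n_i})^a\,d(\PP\otimes\nu)\ge\varepsilon$. By convexity of $\Gamma\times\cC$, the strategy
\[
\bar u^k=\sum_{i\le k}\tilde X^{n_i}\tilde u^{n_i}\Big/\sum_{i\le k}\tilde X^{n_i}
\]
belongs to $\cA$. Its wealth is $k^{-1}\sum_{i\le k}\tilde X^{n_i}$ and its consumption is $k^{-1}\sum_{i\le k}\tilde C^{n_i}$. Hence $\mathcal I(\bar u^k,\phi)\ge k^{1-a}\varepsilon\to\infty$, which contradicts $\phi\in\cB$.

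Thus $\Lambda(\tilde C^n)^a\to\Lambda(C^*)^a$ in $L^1(\PP\otimes\nu)$. Passing to the limit in \eqref{eq:guar} gives
\begin{equation}\label{eq:low2}
\Lambda_sw^*_s\le\E_s\int_s^T\Lambda(C^*)^a\,d\nu\qquad(0\le s<T).
\end{equation}
At $s=0$ this reads $\mathcal I(u^*,\phi)\ge w_0$. With \eqref{eq:up2}, we obtain (iv) and the optimality of $u^*$. Any optimal $u$ satisfies $\mathcal I(u,\phi^*)\ge w_0$, so $u=u^*$ by \eqref{eq:up2}.
\end{proof}

\begin{remark}
Suppose that $0\in\Pi$, that the interest and discount rates are bounded, and that $\gamma I+H\ge(1+\delta)I$. Then parts (i)--(iii) apply to every continuous adapted $\theta$. This covers Gaussian, square-root and rough-volatility specifications of the price of risk, with no restriction on their parameters or on $T$.
\end{remark}

\subsection{The Value-Scaled Penalty}\label{sec:add}

We return to the criterion \eqref{eq:add}, with $V$ as in Theorem \ref{thm:main}. Its second term is nonnegative. We call $\widehat J$ \emph{defined} unless its two terms are $-\infty$ and $+\infty$, which can happen only if $\gamma>1$.

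\begin{proposition}\label{prop:add}
Let the problem be well posed. If $\gamma>1$, assume also that $\cE(\phi^*)$ is a martingale. Then
\[
\widehat J(t,x;u,\phi^*)\le V(t,x)\le\widehat J(t,x;u^*,\phi)
\]
for all $u\in\cA$ and $\phi\in\cB$ for which the respective payoff is defined. In particular, if $\gamma<1$, then $(u^*,\phi^*)$ is a saddle point of $\widehat J$ on $\cA\times\cB$, with value $V$.
\end{proposition}

\begin{proof}
Again take $t=0$. By Proposition \ref{prop:local} and Girsanov's theorem, the process
\[
\widehat N=w+\int_0^\cdot(C^a+\kappa w)\,ds
\]
has drift $aw\,\Theta(u,\phi)$ under $\Q^\phi$. Moreover $\widehat N_0=aV(0,x)$ and $\E^\phi\widehat N_T=a\widehat J$.

Let $\gamma<1$, so that $\kappa\ge0$. For the pair $(u,\phi^*)$, $\widehat N$ is a nonnegative local supermartingale, which gives the first inequality. For $(u^*,\phi)$ it is a local submartingale. By \eqref{eq:low2}, $w^*_s\le\E^\phi_s\int_0^Te^{\int_0^\cdot\kappa}(C^*)^ad\nu$, and the variable on the right is integrable because $\phi\in\cB$. So $w^*$ is of class (D) under $\Q^\phi$. Localisation and monotone convergence give the second inequality.

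Let $\gamma>1$, so that $\kappa\le0$. For $(u^*,\phi)$ we may assume that the penalty is finite, since otherwise $\widehat J=+\infty$. Then $\widehat N$ is a local supermartingale bounded below by an integrable variable, so $a\widehat J\le aV$. For $(u,\phi^*)$ we may assume that $\E^{\phi^*}\int_0^TC^ad\nu<\infty$, since otherwise $\widehat J=-\infty$. The first inequality of \eqref{eq:SP} at time $s$ gives $w_s\le\E^{\phi^*}_s\int_s^TC^ad\nu$, so $w$ is of class (D) under $\Q^{\phi^*}$. As $\widehat N$ is a local submartingale, localisation and monotone convergence give $a\widehat J\ge aV$. Dividing by $a<0$ finishes the proof.
\end{proof}

\section{Special Cases}\label{sec:special}

This section first specialises Theorem \ref{thm:main} to bounded coefficients. It then shows that neither the martingale condition in part (v) nor the restriction to $\cB$ in part (iii) can be dropped.

\subsection{Bounded and BMO Coefficients}

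\begin{corollary}\label{cor:bdd}
Suppose that $r$ and $\theta$ are bounded, or that $\gamma>1$ and $\theta,|r|^{1/2}\in\mathrm{BMO}$. Then the problem is well posed, $Y$ is bounded, and $Z,p^*,\phi^*\in\mathrm{BMO}$. Consequently, \eqref{eq:SP} and the conclusion of Proposition \ref{prop:add} hold.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:bound} with $\varrho=\gamma$. In the first case, $\E_t[(D_T/D_t)^s]$ lies between positive constants. In the second case, Jensen's inequality bounds the right side of \eqref{eq:upper} by $K+\E_t\int_t^T(\frac12|\theta|^2+r^+)$. So $Y$ is bounded. It\^o's formula for $e^{\lambda Y}$ with $\lambda$ large, together with \eqref{eq:growth}, gives $Z\in\mathrm{BMO}$. The same then holds for $p^*$ and $\phi^*$.
\end{proof}

The first case is the setting of Theorem 3.1 of \citet{GS}, with the driver amended as in Remark \ref{rem:GS}. Their admissible pairs satisfy $\E^\phi\sup_tX_t^a<\infty$. Since $Y$ is bounded, $w$ is then of class (D), so the proof of Proposition \ref{prop:add} also covers all their pairs for which $\widehat J$ is defined. We neither use nor assert the moment bounds on optimal wealth stated in their Lemma 3.3.

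\subsection{A Market without a Worst-Case Measure}

\begin{proposition}\label{prop:ex1}
For every $\gamma>1$ and $\eta>0$, there is a market satisfying Assumption \ref{ass}, with $r=\rho=0$, $H=\eta I$ and no constraints, in which no optimal distortion exists at time $0$.
\end{proposition}

\begin{proof}
Take $d=2$, $T=2$, $\beta=1$, and one stock with $\sigma=(0,1)$ and $\theta=(0,\vartheta)^\top$. Put $b=\gamma-1$. For $z=(z_1,0)^\top$ the driver is
\begin{equation}\label{eq:ex1}
g(y,z)=-\frac\gamma be^{by/\gamma}+\frac{\vartheta^2}{2(\gamma+\eta)}-\frac{b+\eta}2z_1^2 .
\end{equation}
We construct the solution first and then choose $\vartheta$.

Let $\varepsilon=b\eta/(2\gamma)$ and $v(t)=-\varepsilon^{-1}\log(1-t)$ for $t<1$, so that $v'=e^{\varepsilon v}/\varepsilon$. Define a Brownian motion $B$ by $B_{v(t)}=\int_0^t\sqrt{v'}\,dW^1$. The time
\[
S=\inf\{s:|B_s+\eta s|\ge1+\eta s/2\}
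\]
is a.s.\ finite, so $\tau=v^{-1}(S)<1$. With $y_0=1+(\gamma/b)\log4$, put
\[
Y_t=y_0+2\eta v(t)+B_{v(t)}\quad(t\le\tau),\qquad Y_t=Y_\tau\frac{2-t}{2-\tau}\quad(t\ge\tau),
\]
and $Z=(\sqrt{v'}\,\one_{[0,\tau]},0)^\top$. On $[0,\tau]$ we have $Y\ge y_0-1+\eta v/2$, and hence $\frac\gamma be^{bY/\gamma}\ge2\eta v'$. In particular, $Y\ge0$ on $[0,2]$. We may therefore define $\vartheta\ge0$ by
\[
\frac{\vartheta^2}{2(\gamma+\eta)}=\frac\gamma be^{bY/\gamma}+\Big(\frac{b+\eta}2-2\eta\Big)v'\,\one_{[0,\tau]}+\frac{Y_\tau}{2-\tau}\one_{(\tau,2]} .
\]
This process has bounded paths and depends on $W^1$ only. By \eqref{eq:ex1}, $(Y,Z)$ solves \eqref{eq:bsde}, so it is the unique solution bounded below.

The candidate distortion is $\phi^*=-\eta\,(Z_1,\vartheta/(\gamma+\eta))^\top$. Conditioning on $W^1$ and applying Girsanov's theorem, we get
\[
\E\,\cE(\phi^*)_T=\E\,e^{-\eta B_S-\eta^2S/2}=\PP\big(|B_s|\ge1+\eta s/2\ \text{for some }s\big).
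\]
This probability is less than one. Indeed, for any $s_0$ we have $|B|<1$ on $[0,s_0]$ with positive probability. Independently of this event, $|B_s-B_{s_0}|<\eta s/2$ for all $s\ge s_0$ with probability at least $1-2e^{-\eta^2s_0/2}$, which is positive for large $s_0$. So $\cE(\phi^*)$ is not a martingale, and Theorem \ref{thm:main}(v) applies.
\end{proof}

\subsection{Models with Infinite Value}

In the next market, the investor trusts the model for the stock but doubts how long its risk premium will last.

\begin{proposition}\label{prop:ex2}
Let $\gamma<1/2$, $\eta>1-\gamma$, $H=\mathrm{diag}(0,\eta)$ and $\overline c=0$. There is a well-posed market with $r=\rho=0$, $\theta\in\mathrm{BMO}$ and $Y$ bounded, in which
\[
\inf_{\phi\in\cB^0}J(0,x;u^*,\phi)=0<V(0,x).
\]
In this market no strategy attains the value against $\cB^0$.
\end{proposition}

\begin{proof}
Take $d=2$, $T=\beta=x=1$, $\Pi=\R$, and one stock with $\sigma=(1,0)$. Let $t_j=1-2^{-j}$ and $E_j=\{W^2_{t_j}>W^2_{t_{j-1}}\}$, and let $G$ be the first $j\ge1$ for which $E_j$ fails. For a constant $\vartheta>0$, put $\theta=(\vartheta2^{j/2}\one_{\{j\le G\}},0)^\top$ on $(t_{j-1},t_j]$. Then $\int_0^1|\theta|^2dt=\vartheta^2G$, and $\theta\in\mathrm{BMO}$ because $G$ is geometric.

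Let $\alpha=\eta-a>0$. For $z=(0,z_2)^\top$ the driver is $|\theta|^2/(2\gamma)-\alpha z_2^2/2$. We claim that
\[
Y_t=-\frac1\alpha\log\E_t\exp\Big(-\frac\alpha{2\gamma}\int_t^1|\theta|^2ds\Big).
\]
Indeed, with $p^0=0$ and $K_0=0$, the same formula with $\theta\one_{[0,\tau_n]}$ gives $Y^n$, and we let $n\to\infty$. By Jensen's inequality $Y$ is bounded, so the problem is well posed and $Z\in\mathrm{BMO}$. The pair $(Y,Z)$ depends on $W^2$ only. Moreover, $Y_{t_j}=Y_0$ on $\{G>j\}$ and $Y_{t_j}=0$ on $\{G=j\}$.

Since $Z_1=0$, we have $p^*=\theta/\gamma$. Hence $(X^*_{t_j})^a=\Xi_j$ for $j\le G$, where $\log\Xi$ is a Gaussian random walk built from $W^1$. Its steps have mean $a\vartheta^2(2\gamma-1)/(2\gamma^2)<0$. Put $k=2^{a/\alpha}$, and take $\vartheta$ so large that $k^j\Xi_j\to0$ a.s. Fix $\varepsilon>0$, and let $S$ be the first $j\ge1$ with $k^j\Xi_j\le\varepsilon$.

We now build a distortion that keeps the risk premium alive until step $S$. Let $L_j=(2k)^j\,\E[\Xi_j]/\varepsilon$ and $\chi_j=\one_{E_j}+L_j\one_{E_j^c}$. On $[t_{j-1},t_j]$ write $P^j_t=\E_t\chi_j^{-\alpha/a}$ and $dP^j=P^j\psi^jdW^2$. Then $\psi^j\in\mathrm{BMO}$, because $P^j$ lies between positive constants. Also $P^j_{t_{j-1}}$ is a constant not less than $1/2$. Over this interval, the distortion $(0,\eta\psi^j/\alpha)^\top$ multiplies $\Lambda$ by $\lambda_j=(P^j_{t_j}/P^j_{t_{j-1}})^{\eta/\alpha}$. We have $\E[\lambda_j\chi_j]=(P^j_{t_{j-1}})^{-a/\alpha}\le k$, so
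\[
\E[\lambda_j\one_{E_j}]\le k,\qquad \E[\lambda_j\one_{E_j^c}]\le k/L_j .
\]
Let $\phi$ equal these distortions up to $\tau=t_{G\wedge S}$, and $\phi^*$ afterwards. Given $W^1$, the index $S$ is a constant and $\phi$ is a BMO integrand for $W^2$. Hence $\E\,\cE(\phi)_1=1$ and $\phi\in\cB^0$.

After $\tau$, the process $\Lambda w^*$ is a positive local martingale. We split according to whether $G\le S$ or $S<G$, and use independence:
\[
\mathcal I(u^*,\phi)\le\E[\Lambda_\tau w^*_\tau]\le\sum_{j\ge1}\frac{k^j}{L_j}\E\,\Xi_j+e^{aY_0}\sum_{j\ge1}k^j\,\E[\Xi_j\one_{\{S=j\}}]\le\varepsilon\big(1+e^{aY_0}\big).
\]
Letting $\varepsilon\downarrow0$ proves the first assertion. By \eqref{eq:up2}, every $u\ne u^*$ falls short of the value already against $\phi^*$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have characterised the constrained robust problem with source-dependent ambiguity when the market price of risk is only pathwise square integrable. Under Assumption \ref{ass}, well-posedness is equivalent to the existence of a solution of \eqref{eq:bsde} that is bounded below. The smallest such solution gives the value and the unique optimal strategy against $\cB$. In a well-posed problem a worst-case measure always exists for $\gamma<1$, whereas it can fail to exist for every $\gamma>1$.

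Two questions remain open here. Assumption \ref{ass} in general excludes Gaussian short rates, which would require a random lower bound in Lemma \ref{lem:entropy}. Also, for $\gamma>1$, Proposition \ref{prop:add} covers the value-scaled criterion only when the worst-case measure exists and the payoff is defined. We make no claim about that criterion otherwise.

\end{document}
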